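# Losing on Purpose: The Cost of Vetting the Runner-Up in Inference Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A procurement platform for language model inference can learn which providers meet a quality threshold and pay the cheapest of them the cost of the second cheapest. However, the provider that sets this price rarely serves queries, so its quality is rarely checked. In this work, we ask whether the winner can profit from losing on purpose until that provider is disqualified, and what it costs to remove this incentive. On the platform of Rontogiannis et al. (2026), the deviation can gain almost the maximum price per query, and we show that every mechanism with the same regret and payment guarantees is as manipulable. We then determine the trade-off. For $N$ providers, $T\ge N^2$ queries, quality regret $Q$ and generation-cost regret $G$, let $\lambda=GQ^2/(NT^2)$. When $\sqrt{NT\ln T}\ll Q,G\ll T$, the least worst-case sum of overpayment and deviation gain per query is $e^{-\Theta(\lambda)}$, up to a constant factor and a vanishing term. The minimax rate for all these losses together is $\Theta((NT^2\ln T)^{1/3})$.

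## 1 Introduction

Rontogiannis, Artola Velasco and Gomez Rodriguez (2026), henceforth RVG, introduced a platform on which providers of large language models compete for a user's queries. The platform learns which providers meet a quality threshold and runs a reverse second-price auction among them. On every fixed instance, the average price approaches the second-lowest qualified cost, and the gain per query from misreporting vanishes.

However, the platform learns about a provider only by buying from it, and the price is set by a provider that loses. For example, suppose that three providers have costs of 1, 2 and 10 cents per query. The user requires 80% accuracy, which the first and third achieve, while the second achieves 79%. If the first provider bids its cost, it serves almost every query. The second is then tested too rarely to be excluded, and it holds the price at 2 cents or less. If the first provider instead bids high for a while, the second takes over, is found out, and is removed. The first can then return at a price close to 10 cents.

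In this work, we ask how much a platform must spend on vetting providers that it does not intend to use, so that the winner has no reason to get them vetted. We obtain three results.

1. On the RVG platform, the deviation above can gain almost the largest conceivable amount (Proposition 1).
2. No redesign avoids this for free. Every mechanism, randomized or not, obeys a trade-off between quality, efficiency, and competitive prices that resist manipulation (Theorem 2).
3. The trade-off is tight. A race between providers attains the minimax rate, including its logarithm (Theorem 3 and Corollary 4). A screen with a right of appeal attains the exponential form of the trade-off (Theorem 5 and Corollary 6).

**Further related work.** The idea of losing on purpose has precedents. Wan, Beil and Katok (2012) study a one-shot auction in which an incumbent may hold back in the hope that the winning entrant fails a later qualification. Rashid, Rafieian and Ghili (2025) observe that losing to a rival can improve an advertiser's future prices. RVG (Appendix H) give a two-round deviation that gains a constant by shrinking a rival's confidence radius. To our knowledge, the statistical cost of preventing strategic disqualification has not been studied.

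The exponent $2/3$ is familiar from bandit auctions. Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) prove it for deterministic, exactly truthful mechanisms. Babaioff, Kleinberg and Slivkins (2015) obtain $\sqrt T$ welfare regret using rare, large rebates, and Jain et al. (2014) apply their method under quality constraints. Kandasamy et al. (2023) prove a $T^{2/3}$ bound for tracking VCG prices from both sides. In contrast, our bound allows randomization, penalizes only overpayment, and holds even if deviations may gain a constant per query.

The closest work on approximate incentives is by Chen, Feng and Zhao (2026). With quality entering welfare additively, and under a margin condition, they obtain $\tilde O(\sqrt T)$ regret and $\tilde O(T^{3/4})$ deviation gain. They prove a matching bound within the class of frozen-payment mechanisms. We show that, with a quality threshold, $\tilde O(\sqrt T)$ regret forces a *linear* gain or linear overpayment for *all* mechanisms.

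Our mechanisms also freeze a price, and they use optimistic indices (Auer et al., 2002). Our screen follows the biased-coin search of Grossman and Moshkovitz (2015). Our lower bound combines the imitation argument of Myerson (1981) with a standard change of measure.

## 2 Procurement with a Learned Quality Threshold

We use the model of RVG with maximum cost $1$, $N\ge3$ providers and $T\ge N$ queries. Throughout,
$$L=\ln T,\qquad W=\sqrt{NTL}.$$
Each query served by provider $i$ produces an independent cost–score pair from a distribution on $[0,1]^2$ with means $(\bar c_i,q_i)$. The platform sees the score but not the cost. The *shortfall* of $i$ is $\varepsilon_i=(q_{\min}-q_i)^+$, and $i$ is *qualified* if $\varepsilon_i=0$. An instance has at least two qualified providers and a unique cheapest one, $i^*$. The second-lowest qualified cost is $\bar c_{(2)}$.

A *mechanism* knows $N$, $T$ and $q_{\min}$. At step $t$, it collects bids $b_{i,t}\in[0,1]$, selects a provider $I_t$, and pays it $\pi_t\in[b_{I_t,t},1]$. It may use randomness, all bids so far, and all earlier scores. A *truthful* provider bids the average of its observed costs, or $1$ if it has none. We write $m_i$ for the number of queries that $i$ has served so far and $\hat q_i$ for its average score.

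We evaluate a mechanism by the three losses in Appendix B of RVG, under truthful bidding and in the worst case over instances:
$$R_{\rm qual}=\sup\mathbb E\sum_t\varepsilon_{I_t},\qquad R_{\rm gen}=\sup\mathbb E\sum_t(\bar c_{I_t}-\bar c_{i^*})^+,\qquad R_{\rm pay}=\sup\mathbb E\sum_t(\pi_t-\bar c_{(2)})^+.$$
The expected profit of provider $i$ is $\mathbb E\sum_t(\pi_t-\bar c_i)\mathbb 1\{I_t=i\}$. Let $R_{\rm dev}\in[0,T]$ be the supremum, over instances and providers, of the expected gain from a unilateral deviation from truthful bidding. The deviator may know the instance and observe all past bids, payments and scores. A low price means little if a provider can profitably raise it, so we study the *pricing loss*
$$R_{\rm price}=R_{\rm pay}+R_{\rm dev}.$$
Our upper bounds hold for every $q_{\min}$. All lower bounds, including those within two-sided statements, use $q_{\min}=1/2$.

The RVG platform has parameters $k>0$ and $\alpha,\delta\in(0,1)$. It first gives each provider one query at price $1$. Afterwards, provider $i$ is *eligible* if $\hat q_i+\beta(m_i)\ge q_{\min}$, where
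$$\beta(m)=\sqrt{\frac1{2m}\ln\frac{2\pi^2Nm^2}{3\delta}}.$$
If some eligible provider has $m_i<g(t)=k(t/N)^\alpha$, one such provider is selected and paid $1$. This is an *exploration step*. Otherwise, the eligible provider $i$ with the lowest $b_{i,t}-\beta(m_i)$ is selected and paid
$$\min\Big\{1,\ \beta(m_i)+\min_{j\ne i\text{ eligible}}\big(b_{j,t}-\beta(m_j)\big)\Big\}.$$
If nobody is eligible, a random provider is selected and paid $1$. For $\delta=1/T$, Appendix B of RVG gives
$$R_{\rm qual}=O(W),\qquad R_{\rm gen},\,R_{\rm pay}=O\big(Ng(T)+W\big).\tag{1}$$

## 3 Raising the Price by Losing

In this section, we show that the guarantees in Eq. 1 are incompatible with a useful bound on $R_{\rm dev}$. We begin by making the opening example precise. All proofs appear in Appendix A.

**Proposition 1.** *Fix $k$, $\alpha$, $\eta\in(0,1)$ and $\kappa\in(\alpha/2,1/2)$, and let $\delta\in[1/T,1)$. Run the RVG platform with three providers whose costs are always $(0,\eta,1)$ and whose scores are always $(1,\frac12-T^{-\kappa},1)$. As $T\to\infty$, provider 1 earns at most $(\eta+o(1))T$ by bidding truthfully. It earns $(1-o(1))T$ by bidding $1$ for the first $\lceil T/L\rceil$ steps and truthfully afterwards.*

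Since $\eta$ is arbitrary, the platform has $R_{\rm dev}=(1-o(1))T$. This is consistent with the approximate equilibrium result of RVG, which fixes the instance before letting $T$ grow. Up to logarithmic factors, a rival with shortfall $\varepsilon$ invites the deviation at horizons between $\varepsilon^{-2}$ and $\varepsilon^{-2/\alpha}$.

One might hope that a better payment rule removes the problem. The next theorem rules this out.

**Theorem 2.** *Let $Q,G>0$ and $\lambda=GQ^2/(NT^2)$. Every mechanism with $R_{\rm qual}\le Q$ and $R_{\rm gen}\le G$ satisfies the following.*

*i) $R_{\rm price}\ge(1-7\eta)T$, where $\eta=\max\{\lambda^{1/5},\sqrt{G/T},4Q/T\}$.*

*ii) If $Q\le T/64$ and $G\le T/256$, then $R_{\rm dev}\ge T/4$ or $R_{\rm pay}\ge\frac T4\exp(-10^5\lambda)$.*

*iii) If $Q\le T/32$, then $R_{\rm price}\ge2^{-14}\min\{T,T^2/Q^2\}$, regardless of $G$.*

The reason is that a cheap provider can imitate an expensive one. If its cheap rivals are unqualified, the quality guarantee forces the mechanism to hire it even at a high bid. It must therefore be paid well even when it bids low. If one rival is qualified, the same payment is excessive. The mechanism has to distinguish these two cases, although the best routing is identical in both.

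For fixed $N$, any mechanism satisfying Eq. 1 has $\lambda\to0$, so claim i) gives $R_{\rm dev}=(1-o(1))T$. Claim iii) shows that a trade-off remains even if efficiency is ignored.

The proof uses deterministic costs, so the obstruction does not come from providers having to learn them. Nor does it come from the payment cap. If payments may exceed $1$, the theorem holds with $R_{\rm dev}$ replaced by $R_{\rm dev}+R_{\rm pay}$, also within $R_{\rm price}$.

## 4 Vetting the Runner-Up

In this section, we give two mechanisms that match Theorem 2. Both make *offers*. Before seeing the current bids, the mechanism names a provider and a price, and the provider serves at that price if its bid is no higher. If the provider declines, this query and all later ones go to the lowest-numbered other provider at price $1$. If the rules name nobody, they go to provider 1 at price $1$.

With offers, a truthful bid maximizes the provider's estimated profit on the current query and keeps it nonnegative. This is the property behind the robust equilibrium of RVG.

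Let $\tilde b_j$ be the *recorded bid* of $j$, that is, its bid at the last step at which it served. Initially, $\tilde b_j=\hat q_j=1$. Define the radius and the index
$$r(m)=2\sqrt{L/\max\{m,1\}},\qquad J_j=\tilde b_j-r(m_j).$$
All ties are broken by provider number. Our first mechanism makes the price setter pass the same test as the winner.

> **Algorithm 1: Race.** The parameter is an integer $n\in[2,T]$. Let $\rho=r(n-1)$.
>
> 1. A provider is *dropped* once $\hat q_j+r(m_j)<q_{\min}$. It *finishes* once it has served $n$ queries without being dropped. Until either happens, it is *running*.
> 2. Until two providers have finished, offer each query to the running provider $j$ with the lowest index, at price $\min\{1,\tilde b_j+2r(m_j)\}$.
> 3. Let $w$ and $v$ be the first and second finishers. Fix $p=\min\{1,\max\{\tilde b_w,\tilde b_v\}+2\rho\}$, and offer all remaining queries to $w$ at price $p$.

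**Theorem 3.** *Algorithm 1 satisfies*
$$R_{\rm qual}=O\big(T\sqrt{L/n}+W\big),\quad R_{\rm gen}=O\big(Nn+T\sqrt{L/n}\big),\quad R_{\rm price}=O\big(n+T\sqrt{L/n}+W\big).$$

The race can last about $Nn$ steps, but the pricing loss contains only $n$. Race queries are bought at nearly competitive prices, and the winner cannot change how long its rivals take to produce a finisher. This difference yields two minimax rates.

**Corollary 4.** *With infima taken over all mechanisms:*

*i) if $T\ge N^2$, then $\inf\max\{R_{\rm qual},R_{\rm gen},R_{\rm price}\}=\Theta\big((NT^2L)^{1/3}\big)$;*

*ii) $\inf\max\{R_{\rm qual},R_{\rm price}\}$ is $\Omega(T^{2/3}+\sqrt{NT})$ and $O(T^{2/3}L^{1/3}+W)$.*

Theorem 3 meets given budgets $Q$ and $G$ only if $\lambda$ is at least of order $L$, whereas Theorem 2 places the transition at constant $\lambda$. Closing this gap requires a cheaper test, which sometimes rejects qualified providers. Rejecting $i^*$ is too costly, so would-be winners need a second chance. Yet a second chance restores a difference between the tests for winners and for price setters, which a provider could exploit. We avoid this by making the second test so demanding that anyone who passes it would probably have passed the first.

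> **Algorithm 2: Screen with appeals.** The parameters are $\varepsilon\in(0,1]$ and $\ell\in[1,L]$. Let $n_{\rm w}=\lceil\sqrt{T/N}\rceil$, $\rho=r(n_{\rm w})$ and $n_{\rm a}=\lceil16L/\varepsilon^2\rceil$. Let $K$ be the least positive integer with $8^K\ell\ge\ln(2N)$. For $k=1,\dots,K$, let
> $$n_k=8^k\lceil\ell/\varepsilon^2\rceil,\qquad h_k=(3-2^{1-k})\varepsilon.$$
> A provider *passes checkpoint $k$* if its first $n_k$ scores average at least $q_{\min}-h_k$. It *passes the appeal* if its first $n_{\rm a}$ scores average at least $q_{\min}-\varepsilon/2$. During phases 1 and 2, a provider is *dropped*, and thereby rejected, once $\hat q_j+r(m_j)<q_{\min}-4\varepsilon$.
>
> 1. **Warm-up.** Each provider serves $n_{\rm w}$ queries at price $1$, unless it is dropped. Its recorded bid at the end is its *anchor* $a_j$.
> 2. **Examination.** Examine the surviving providers in increasing order of anchors, offering $j$ the queries needed for its tests at price $\min\{1,a_j+2\rho\}$. Let $w$ and $v$ denote the first and second providers accepted. Call $j$ a *contender* if nobody was accepted before it or if $a_j\le a_w+2\rho$.
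>    - Run the checkpoints in order, stopping at the first failure. Accept $j$ if it passes them all.
>    - If a contender fails a checkpoint, accept it if it passes the appeal. Reject all other providers that fail a checkpoint.
>    - End the phase when two providers have been accepted and no contender remains, or when the list is exhausted.
> 3. **Service.** The accepted contenders are the *finalists*. Fix $p=\min\{1,a_v+4\rho\}$, or $p=1$ if $v$ does not exist. Offer each remaining query at price $p$ to the finalist with the lowest index.

Let $V(Q,G)$ be the infimum of $R_{\rm price}$ over mechanisms with $R_{\rm qual}\le Q$ and $R_{\rm gen}\le G$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, if $T\ge N^2$ and $CW\le Q,G\le T$, then*
$$\frac{V(Q,G)}T\le C\Big(e^{-c\lambda}+\frac{W^2}{Q^2}+\frac{\sqrt L}{T^{1/8}}\Big),\qquad\lambda=\frac{GQ^2}{NT^2}.$$

The first term comes from the probability that the screen rejects a price setter that it should have accepted. It matches Theorem 2 ii) up to constants. The second term comes from the duration of the tests, and the third from cost estimation. Together, the two theorems identify exactly when the pricing loss per query can vanish.

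**Corollary 6.** *Consider any sequence of parameters with $T\ge N^2$, $W=o(\min\{Q,G\})$ and $\max\{Q,G\}=o(T)$. Then $V(Q,G)/T\to0$ if and only if $\lambda\to\infty$. If $\lambda\to0$, then $V(Q,G)/T\to1$.*

## 5 Discussion and Limitations

**Methodology.** Our results concern the worst case, and the hard instances contain rivals close to the threshold. We do not match the constants in the exponent, and we do not claim that the additive terms in Theorem 5 are optimal. Corollary 4 ii) leaves a logarithmic gap.

**Evaluation.** We ran no experiments, but the conditions for the deviation appear in the nine-provider GPQA experiment of RVG (Appendix K). In their units, $\bar c_{i^*}=13.0$ and $\bar c_{(2)}=23.6$. An unqualified rival with cost $14.7$ and shortfall $0.028$ serves about 11,000 of 70,000 queries and is never excluded. The payment on non-exploration steps ends at $13.19$. The radius $\beta$ would fall to $0.028$ after about 6,000 more queries to that rival, which $i^*$ could concede. We have not simulated the resulting gain.

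**Practical considerations.** Our mechanisms know the horizon and deter unilateral deviations in bids. They do not address collusion or providers that change their models. The response to a declined offer is deliberately crude. The bounds only require that the declining provider is never selected again, so a platform could instead restart without it.

## 6 Conclusions

A competitive price for reliable inference depends on the reliability of a provider that loses. If the platform checks that provider less carefully than it would check a winner, the winner can force the check and collect the price increase. We have shown that this can be prevented, at competitive prices, exactly when $GQ^2$ is large compared with $NT^2$.

## A Proofs

We write $M_j$ for the total number of queries served by $j$. Implied constants are absolute, except in Appendix A.1, where they may depend on $k,\alpha,\eta,\kappa$. Lemmas 9–11 appear in Appendix B.

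### A.1 Proof of Proposition 1

For $1\le m\le T$, we have $1/m\le\beta(m)^2=O(L/m)$. Providers 1 and 3 are always eligible, and provider 2 is eligible exactly when $\beta(m_2)\ge T^{-\kappa}$. There are at most $3g(T)=O(T^\alpha)$ exploration steps.

*Truthful bidding.* Provider 2 wins a non-exploration step only if $\eta-\beta(m_2)\le-\beta(m_1)$, which requires $m_2=O(L)$. Hence $m_2=O(T^\alpha)$ throughout. Since $\kappa>\alpha/2$, provider 2 remains eligible when $T$ is large. Provider 1 is therefore paid at most $\eta+\beta(m_1)$ on non-exploration steps, and it earns at most $\eta T+O(\sqrt{TL}+T^\alpha)$.

*The deviation.* Let $\tau=\lceil T/L\rceil$. While $t\le\tau$ and provider 2 is eligible, a provider $j\in\{1,3\}$ wins a non-exploration step only if $\beta(m_j)\ge1-\eta$. These two providers thus serve $O(T^\alpha)$ queries in that period. Provider 2 is eligible only while $m_2=O(LT^{2\kappa})$. Both quantities are $o(\tau)$, so provider 2 becomes ineligible before step $\tau$. It is then never selected and stays ineligible.

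After step $\tau$, provider 3 wins a non-exploration step only if $\beta(m_3)\ge1$, which happens $O(L)$ times. At every other non-exploration step, provider 1 is paid at least $1-\beta(m_3)$, and $m_3\ge g(\tau)$. This payment is $1-o(1)$, and it is made at $T-o(T)$ steps. ∎

### A.2 Proof of Theorem 2

Fix $\eta\in(0,1/2)$ such that $\varepsilon:=Q/(\eta T)\le1/4$. All costs below are deterministic. Providers 1 and $N$ always score $1$, and provider $N$ has cost $1$. Every other provider is either a *rival*, with cost $\eta$ and Bernoulli$(\frac12-\varepsilon)$ scores, or a *filler*, with cost $1$ and score $0$. We use three kinds of instance.

- In $\theta^0$, provider 1 has cost $0$.
- In $\theta^+$, provider 1 has cost $1-\eta$.
- For a rival $j$, the instance $\theta^j$ is $\theta^0$ with the scores of $j$ changed to Bernoulli$(\frac12)$.

Write $\mathbb E_0,\mathbb E_+,\mathbb E_j$ for the corresponding expectations under truthful bidding, and let
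$$Z=\frac1T\sum_t(\pi_t-\eta)^+\in[0,1].$$

**Lemma 7.** *If $\mathbb E_+M_N\le\eta T$, then $\mathbb E_0Z\ge1-4\eta-R_{\rm dev}/T$. Moreover, $\mathbb E_jZ\le R_{\rm pay}/T$ for every rival $j$.*

*Proof.* In $\theta^+$, rivals and fillers have shortfall at least $\varepsilon$, so they serve at most $Q/\varepsilon=\eta T$ queries in expectation. Provider 1 thus serves at least $(1-2\eta)T$ queries in expectation, each at a price of at least $1-\eta$. Its expected revenue is at least $(1-3\eta)T$.

In $\theta^0$, provider 1 obtains this revenue at zero cost by bidding as in $\theta^+$. Its truthful expected revenue is therefore at least $(1-3\eta)T-R_{\rm dev}$. The first claim follows from $Z\ge\frac1T\sum_t\pi_t-\eta$. The second holds because $\bar c_{(2)}=\eta$ in $\theta^j$. ∎

*Claims i) and ii).* Let providers $2,\dots,N-1$ be rivals, and suppose that $G\le\eta^2T$. In $\theta^+$, each query to provider $N$ adds $\eta$ to the generation-cost regret. Hence $\mathbb E_+M_N\le G/\eta\le\eta T$, and Lemma 7 applies. In $\theta^0$, each query to a rival also adds $\eta$, so some rival $j$ has
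$$\mathbb E_0M_j\le\frac G{\eta(N-2)}\le\frac{3G}{\eta N}.$$
Lemma 9 gives
$$\mathrm{kl}(\mathbb E_0Z,\mathbb E_jZ)\le12\lambda/\eta^3.\tag{2}$$

For i), take the stated $\eta$, which we may assume is below $1/7$. It satisfies $\varepsilon\le1/4$, $G\le\eta^2T$ and $\lambda\le\eta^5$. Eq. 2 and Pinsker's inequality give $\mathbb E_0Z-\mathbb E_jZ\le\sqrt6\,\eta$. By Lemma 7, $R_{\rm price}/T\ge1-7\eta$.

For ii), take $\eta=1/16$ and suppose that $R_{\rm dev}<T/4$. Then $\mathbb E_0Z\ge1/2$. Using $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$ in Eq. 2, we obtain
$$R_{\rm pay}/T\ge\mathbb E_jZ\ge\tfrac14\exp(-24\cdot16^3\lambda)\ge\tfrac14\exp(-10^5\lambda).$$

*Claim iii).* Here, incentives take the place of the bound on generation costs.

**Lemma 8.** *In an instance with deterministic costs, every qualified $j\ne i^*$ satisfies $(\bar c_j-\bar c_{i^*})\mathbb EM_j\le R_{\rm price}$.*

*Proof.* Lower the cost of $j$ to some $c'\in(\bar c_{i^*},\bar c_j)$. In the new instance, the second-lowest qualified cost is at most $c'$, so the truthful profit of $j$ is at most $R_{\rm pay}$. By bidding as in the original instance, $j$ earns at least $(\bar c_j-c')\mathbb EM_j$. This quantity is therefore at most $R_{\rm pay}+R_{\rm dev}$. Let $c'\downarrow\bar c_{i^*}$. ∎

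Take $\eta=1/8$, and let provider 2 be the only rival. We may assume that $R_{\rm price}\le T/64$. Lemma 8 gives $\mathbb E_+M_N\le8R_{\rm price}\le\eta T$ and $\mathbb E_2M_2\le8R_{\rm price}$. Lemma 7 gives $\mathbb E_0Z-\mathbb E_2Z\ge1/4$. By Pinsker's inequality and Lemma 9,
$$\tfrac18\le\mathrm{kl}(\mathbb E_2Z,\mathbb E_0Z)\le4\varepsilon^2\,\mathbb E_2M_2\le2^{11}R_{\rm price}\,Q^2/T^2,$$
which proves iii).

*Uncapped payments.* Replace $\pi_t$ by $\min\{\pi_t,1\}$ in $Z$. Since $\bar c_{(2)}=1$ in $\theta^0$, this lowers $\mathbb E_0Z$ by at most $R_{\rm pay}/T$. The rest of the argument is unchanged. ∎

### A.3 Proof of Theorem 3

We work on the event $\mathcal E$ of Lemma 10, whose complement adds at most $4/T$ to each of the four losses. On $\mathcal E$, no qualified provider is dropped, so someone is running until two providers finish. Every offer to a truthful provider $j$ is at least $\min\{1,\bar c_j+r(m_j)\}$. It covers both the bid and the mean cost of $j$, whatever the others bid. Thus truthful providers never decline, and each of their queries yields nonnegative profit.

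We record two facts. First, if a truthful $j$ finishes while a truthful $j'$ is running, then at the last race step of $j$,
$$\bar c_j-2\rho\le J_j\le J_{j'}\le\bar c_{j'}.\tag{3}$$
Second, if $v$ is truthful, then whatever $w$ bids,
$$\bar c_v\le p\le\bar c_v+5\rho.\tag{4}$$
Indeed, $|\tilde b_v-\bar c_v|\le\rho$. Also, the final recorded bid of $w$ in the race is at most its last race offer. With indices evaluated at that step, this offer is at most $J_w+3\rho\le J_v+3\rho\le\bar c_v+3\rho$.

*Quality.* A running provider has shortfall at most $2r(m_j)$, and $w$ has shortfall at most $2\rho$. By Lemma 10, the total is at most $12W+2\rho T$.

*Generation cost.* The race lasts at most $Nn$ steps, and Eq. 3 gives $\bar c_w\le\bar c_{i^*}+2\rho$. The total is at most $Nn+2\rho T$.

*Payments.* Throughout the race, one of the two cheapest qualified providers is running. The selected provider $j$ therefore has $J_j\le\bar c_{(2)}$ and is paid at most $\bar c_{(2)}+3r(m_j)$. At the last race step, the same inequality gives $\bar c_v\le\bar c_{(2)}+2\rho$, so $p\le\bar c_{(2)}+7\rho$. The total is at most $18W+7\rho T$.

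*Deviations.* Fix a provider $i$, and let the others be truthful. Queries to $i$ do not change their indices. Hence the order in which they are selected among themselves depends only on their own samples. Let $u$ be the first finisher in the race among these providers alone, continued past $T$ if necessary. Let $\tau$ be the number of steps this takes, and set $H=(T-n-\tau)^+$. None of these depends on the strategy of $i$.

Provider $i$ earns at most $n$ in the race, and nothing after declining. It serves after the race only if it finishes first. In that case, $v=u$ and $H$ queries remain. By Eq. 4, every strategy earns at most
$$n+H(\bar c_u-\bar c_i)^++5\rho T.$$
There are three cases.

- If the first $n$ scores of $i$ trigger the dropping rule, then $i$ cannot finish, and the gain is at most $n$.
- If $\bar c_u-\bar c_i\le2\rho$, the gain is at most $n+7\rho T$.
- Otherwise, Eq. 3 shows that a truthful $i$ finishes before $u$. By Eq. 4, it earns at least $H(\bar c_u-\bar c_i)$, so the gain is at most $n+5\rho T$.

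Since $\rho=O(\sqrt{L/n})$, the theorem follows. ∎

### A.4 Proof of Corollary 4

For the upper bounds, apply Theorem 3 with $n=\lceil(T/N)^{2/3}L^{1/3}\rceil$ in i) and $n=\lceil T^{2/3}L^{1/3}\rceil$ in ii). In i), we have $NL\le T$, so $W\le(NT^2L)^{1/3}$.

For the lower bounds, we first recall the standard argument that $R_{\rm qual}=\Omega(\sqrt{NT})$. Give the providers distinct deterministic costs and Bernoulli$(\frac12-\varepsilon)$ scores, where $\varepsilon=\sqrt{N/T}/12$. Under this reference law, some two providers together serve at most $2T/N$ queries in expectation. Raising their qualities to $1/2$ gives a valid instance. By Lemma 9 and Pinsker's inequality, their expected share of queries there is at most $2/N+2\varepsilon\sqrt{T/N}\le5/6$. Hence $R_{\rm qual}\ge\varepsilon T/6=\sqrt{NT}/72$.

Let $R>0$ be the maximum in the relevant claim. For ii), either $R>T/32$, or Theorem 2 iii) with $Q=R$ gives $R=\Omega(T^{2/3})$.

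For i), the condition $N\le\sqrt T$ gives $(NT^2L)^{1/3}\le T^{5/6}L^{1/3}=O(T^{7/8})$. We may therefore assume that $R\le T^{7/8}/256$. Theorem 2 ii) with $Q=G=R$ then gives
$$\exp\big(-10^5R^3/(NT^2)\big)\le4R/T\le T^{-1/8},$$
so $R^3\ge NT^2L/(8\cdot10^5)$. ∎

### A.5 Proof of Theorem 5

We analyze Algorithm 2 under the assumption $Nn_{\rm a}\le T$, and then choose its parameters. Let $\bar n=\max\{n_{\rm w},n_{\rm a}\}$. The definition of $K$ and the condition $T\ge N^2$ give
$$\frac{\ln(2N)}{\varepsilon^2}\le n_K\le\frac{16\max\{\ell,\ln(2N)\}}{\varepsilon^2}\le n_{\rm a},\qquad\rho\le2\sqrt L\,T^{-1/8}.\tag{5}$$
Each provider thus serves at most $\bar n$ queries in phases 1 and 2, which end by step $N\bar n\le T$.

Let $\mathcal S$ be the set of providers that survive the warm-up and, if examined, would pass all checkpoints without being dropped. Let $\mathcal C\supseteq\mathcal S$ be the set of survivors that would be accepted if examined as contenders. Membership in either set depends only on the provider's own score sequence. Every accepted provider belongs to $\mathcal C$.

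We again work on $\mathcal E$. Since $r(n_{\rm a})\le\varepsilon/2$, Lemma 10 yields the following facts under any bids.

- **(a)** A dropped provider has shortfall greater than $4\varepsilon$.
- **(b)** Every qualified provider belongs to $\mathcal C$. Every member of $\mathcal C\setminus\mathcal S$ has shortfall at most $\varepsilon$.
- **(c)** A truthful survivor has $|a_j-\bar c_j|\le\rho$. All its later offers are at least $\min\{1,a_j+2\rho\}$, so it never declines, and each query yields nonnegative profit.

For phase 3, fact (c) uses that a finalist has $a_j\le a_w+2\rho\le a_v+2\rho$. By (b), a finalist exists unless someone declines.

*Quality.* In phases 1 and 2, the selected provider has shortfall at most $4\varepsilon+2r(m_j)$. Let $\xi$ be the largest absolute error, over all providers, of the average of the first $n_K$ scores. By the last checkpoint and (b), every finalist has shortfall at most $3\varepsilon+\xi$. The sub-Gaussian maximal inequality and Eq. 5 give $\mathbb E\xi\le\sqrt{\ln(2N)/(2n_K)}\le\varepsilon$. Hence $R_{\rm qual}=O(\varepsilon T+W)$.

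*Generation cost.* Phase 1 contributes at most $Nn_{\rm w}\le2W$.

By (b), $a_w\le a_{i^*}$, so every contender has mean cost at most $\bar c_{i^*}+4\rho$. In phase 2, the contenders therefore contribute at most $4\rho Nn_{\rm a}$. This is $O(N/\varepsilon^2)$, because Eq. 5 gives $\rho L=O(1)$.

Phase 2 ends as soon as a non-contender is accepted. That provider uses at most $n_K=O(N\ell/\varepsilon^2)$ queries. By (a), a rejected non-contender $j$ uses at most $Y_j$ queries, with $Y_j$ as in Lemma 11. These providers contribute $O(N\ell/\varepsilon^2)$ in expectation.

Some finalist has mean cost at most $\bar c_{i^*}$. Indeed, either $i^*$ is a contender and hence a finalist, or $a_w<a_{i^*}-2\rho$ and hence $\bar c_w<\bar c_{i^*}$. By the index bounds in Lemma 10, a query to $j$ in phase 3 contributes at most $2r(m_j)$. Altogether, $R_{\rm gen}=O(N\ell/\varepsilon^2+W)$.

*Payments.* By Lemma 11 and (a), the two cheapest qualified providers belong to $\mathcal S$, outside an event of probability at most $2e^{-\ell}$. When they do, $v$ exists and $a_v\le\bar c_{(2)}+\rho$. Every examined provider has anchor at most $a_v+2\rho$. All prices after the warm-up are thus at most $\bar c_{(2)}+5\rho$. Hence $R_{\rm pay}=O(Nn_{\rm w}+\rho T+e^{-\ell}T)$.

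*Deviations.* Fix a provider $i$, and let the others be truthful. Among providers other than $i$ with shortfall at most $\varepsilon$, let $j^\circ$ have the lowest mean cost. This provider exists and is determined by the instance. By Lemma 11 and (a), we may assume that $j^\circ\in\mathcal S$, at a cost of $e^{-\ell}T$ in expected gain.

Let $u$ be a cheapest member of $\mathcal S\setminus\{i\}$, and set $s=\bar c_u$. By (b), every member of $\mathcal C\setminus\mathcal S$ other than $i$ has mean cost at least $\bar c_{j^\circ}\ge s$. Consequently,
$$\bar c_j\ge s\qquad\text{for all }j\in\mathcal C\setminus\{i\}.\tag{6}$$
In other words, granting or denying appeals cannot change the cost of the cheapest acceptable rival.

Suppose that $i$ becomes a finalist under some strategy. Provider $u$ is accepted whenever it is examined, and the examination continues until there are two acceptances. So $v$ exists, $a_w\le a_u$ and $a_v\le\max\{a_i,a_u\}$. Since $i$ is a contender, $a_i\le a_u+2\rho$. Thus $p\le a_u+6\rho\le s+7\rho$. Every strategy therefore earns at most
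$$\bar n+T(s-\bar c_i)^++7\rho T.$$
There are again three cases.

- If $i\notin\mathcal C$, then $i$ is never a finalist, and the gain is at most $\bar n$.
- If $s-\bar c_i\le4\rho$, the gain is at most $\bar n+11\rho T$.
- Otherwise, consider the truthful run. By Eq. 6, every other $j\in\mathcal C$ has $a_j\ge s-\rho>a_i+2\rho$. Hence $i$ is the only finalist and $p\ge s$. It earns at least $(T-N\bar n)(s-\bar c_i)$, so the gain is at most $(N+1)\bar n+7\rho T$.

*Choice of parameters.* Since $Nn_{\rm w}\le2T^{3/4}$, we have shown that, for an absolute constant $C_1\ge1$,
$$R_{\rm qual}\le C_1(\varepsilon T+W),\qquad R_{\rm gen}\le C_1(N\ell/\varepsilon^2+W),$$
$$R_{\rm price}\le C_1\big(Te^{-\ell}+NL/\varepsilon^2+T^{7/8}\sqrt L\big).$$
Let $c=1/(8C_1^3)$. If $c\lambda\ge1$, take $\varepsilon=Q/(2C_1T)$ and $\ell=\min\{L,c\lambda\}$. Then
$$C_1\varepsilon T=Q/2,\qquad C_1N\ell/\varepsilon^2\le G/2,\qquad NL/\varepsilon^2=4C_1^2\,TW^2/Q^2.$$
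For large enough $C$, both budgets are met, $Nn_{\rm a}\le17NL/\varepsilon^2\le T$, and the claimed bound holds.

If $c\lambda<1$, use the RVG platform with $k=1$, $\alpha=1/2$ and $\delta=1/T$. By Eq. 1, it meets both budgets for large enough $C$. Its pricing loss is at most $2T\le2e\,Te^{-c\lambda}$. ∎

### A.6 Proof of Corollary 6

The hypotheses imply $T\to\infty$. If $\lambda\to\infty$, Theorem 5 gives $V/T\to0$. If $\lambda$ is bounded along a subsequence, Theorem 2 ii) keeps $V/T$ bounded away from zero there.

If $\lambda\to0$, Theorem 2 i) gives $V\ge(1-o(1))T$. Conversely, the RVG platform with $k=1$, $\alpha=1/2$ and $\delta=1/T$ eventually meets both budgets. It has $R_{\rm pay}=O(W)$ and $R_{\rm dev}\le T$, so $V\le(1+o(1))T$. ∎

## B Auxiliary lemmas

Let $\mathrm{kl}(a,b)$ be the relative entropy between Bernoulli laws with means $a$ and $b$. Pinsker's inequality states that $\mathrm{kl}(a,b)\ge2(a-b)^2$.

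**Lemma 9.** *Run a mechanism with truthful bids and deterministic costs under two laws, with expectations $\mathbb E$ and $\mathbb E'$. Suppose that they differ only in that the providers in a set $A$ have Bernoulli$(\frac12-\varepsilon)$ scores under one law and Bernoulli$(\frac12)$ scores under the other, where $\varepsilon\le1/4$. Then every $[0,1]$-valued function $Z$ of the run satisfies*
$$\mathrm{kl}(\mathbb EZ,\mathbb E'Z)\le4\varepsilon^2\sum_{j\in A}\mathbb EM_j.$$

*Proof.* The bids are determined by the past selections, so the mechanism acts as a bandit algorithm on the scores. For any such algorithm and arm laws $\nu_j,\nu'_j$, the fundamental inequality of Garivier, Ménard and Stoltz (2019) states that
$$\mathrm{kl}(\mathbb EZ,\mathbb E'Z)\le\sum_j\mathbb E[M_j]\,\mathrm{KL}(\nu_j,\nu'_j).$$
The $\chi^2$ bound gives $\mathrm{kl}(\frac12-\varepsilon,\frac12)\le4\varepsilon^2$. In the other direction, $\mathrm{kl}(\frac12,\frac12-\varepsilon)=-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$. ∎

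For the upper bounds, we draw each provider's sequence of cost–score pairs in advance, and its $m$-th query reveals the $m$-th pair. Truthful and deviating runs use the same sequences. Let $\mathcal E$ be the event that, for every provider and every $1\le m\le T$, the averages of its first $m$ costs and its first $m$ scores are within $\sqrt{2L/m}$ of their means. This event does not depend on bids.

**Lemma 10.** *We have $\Pr(\mathcal E^c)\le4/T^2$. On $\mathcal E$, every provider satisfies $|\hat q_j-q_j|\le r(m_j)$. If $j$ is truthful, its current and recorded bids are within $r(m_j)$ of $\bar c_j$, and hence*
$$\bar c_j-2r(m_j)\le J_j\le\bar c_j.$$
*On every run, the radii of the selected providers, taken just before each selection, sum to at most $6W$.*

*Proof.* By Hoeffding's inequality, each of the $2NT\le2T^2$ conditions fails with probability at most $2T^{-4}$. The error bounds are trivial for $m_j\le1$. For $m_j\ge2$, each quantity averages at least $m_j-1$ samples, and $\sqrt{2L/(m_j-1)}\le r(m_j)$.

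Finally, $r(m)\le2\sqrt{2L/(m+1)}$. The sum of the radii is therefore at most $4\sqrt{2L}\sum_j\sqrt{M_j}$, which is at most $6W$ by the Cauchy–Schwarz inequality. ∎

**Lemma 11.** *In Algorithm 2, a provider with shortfall at most $\varepsilon$ fails some checkpoint with probability at most $e^{-\ell}$. Moreover, define $Y_j$ from the score sequence of $j$ as follows:*

- *$Y_j=n_k$ if its first failed checkpoint is $k$;*
- *$Y_j=n_K$ if it passes all checkpoints and $\varepsilon_j>4\varepsilon$;*
- *$Y_j=0$ otherwise.*

*Then $\mathbb EY_j=O(\ell/\varepsilon^2)$, uniformly in $q_j$ and $K$.*

*Proof.* Since $h_k\ge2\varepsilon$, Hoeffding's inequality bounds the first probability by $\sum_{k\ge1}\exp(-2\cdot8^k\ell)\le e^{-\ell}$.

The thresholds of checkpoints $k$ and $k+1$ differ by $2^{-k}\varepsilon$, and the later one is lower. If $q_j$ is below their midpoint, passing checkpoint $k$ requires an upward error of at least $2^{-k-1}\varepsilon$. Otherwise, failing checkpoint $k+1$ requires a downward error of that size. In either case, the first failure occurs at $k+1$ with probability at most
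$$\exp\big(-2n_k4^{-k-1}\varepsilon^2\big)\le\exp(-2^{k-1}).$$
If $\varepsilon_j>4\varepsilon$, then $j$ passes checkpoint $K$ with probability at most $\exp(-2n_K\varepsilon^2)$, because $h_K\le3\varepsilon$. Hence
$$\mathbb EY_j\le n_1+\sum_{k\ge1}8^kn_1e^{-2^{k-1}}+n_Ke^{-2n_K\varepsilon^2}=O(\ell/\varepsilon^2).\qquad∎$$
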